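# How Long Does a Memory That Stores Its Own Reads Last? Quadratic Collapse of Attention Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly detector ACSleuth passes cell embeddings through a memory queue that is refilled with its own softmax reads. Each read is a convex combination of stored vectors, so this memory can only shrink. We ask how long it lasts. Let $D$ be its initial diameter in units of the temperature. Contraction arguments bound the lifetime by $e^{O(D)}$, and suitable deterministic queries attain this order. We prove that Gaussian queries behave very differently. For a queue of $N$ slots holding $L$ batches, with $L$ fixed, the expected lifetime is at most $D^2\operatorname{polylog}(ND)$, in every dimension and from every initial state. The exponent is optimal: a memory with two prototypes and $N=D^{\alpha+o(1)}$ slots has expected lifetime

$$(1+o(1))\,\frac{\pi(L+1)}{16}\,\frac{D^2}{\log\min(N,D)}.$$

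The collapse is driven by rare queries that nearly tie two stored vectors.

## 1 Introduction

Reconstruction-based anomaly detectors often place a memory between the encoder and the decoder, so that every input is rebuilt from stored normal patterns. ACSleuth [Xu et al., 2024] uses a first-in first-out queue $\mathbf Q$ and replaces an embedding $z$ by the read

$$\tilde z=\mathbf Q^{T}\operatorname{softmax}(\mathbf Qz/\tau).$$

It then makes an unusual choice: it enqueues $\tilde z$ rather than $z$. The rule is intended to protect against mode collapse. Yet nothing outside the convex hull of the queue can ever enter it. This raises a natural question: **how many updates does the memory survive before it collapses to a point?**

At low temperature, a typical read copies a stored vector with exponentially small error. One therefore expects a lifetime exponential in $1/\tau$, as is known for clusters in self-attention dynamics. We show that for Gaussian queries the correct order is essentially $1/\tau^2$. There are three obstacles. **i) Weak contraction.** Two queries can have almost disjoint attention, so the usual consensus argument gives only an exponential bound. **ii) Rare events.** Most batches may leave the memory essentially unchanged. **iii) Arbitrary geometry.** The memory may contain clusters of many sizes and separations, in any dimension.

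Our contributions are:

- An upper bound $D^2\operatorname{polylog}(ND)$ on the expected lifetime, with no dependence on the dimension and no condition on the initial memory (**Theorem 3.2**).
- The exact asymptotic lifetime of a two-prototype memory, including the constant. This shows that the upper bound is optimal up to logarithmic factors (**Theorem 3.3**).
- An exponential separation between random and worst-case queries, obtained by comparison with an elementary baseline (**Theorem 3.1**).

## 2 Related Works

### 2.1 Memory Blocks and Queues

The memory-augmented autoencoder of Gong et al. [2019] learns its slots by gradient descent. MoCo [He et al., 2020] and the anomaly detector SQUID [Xiang et al., 2023] use queues filled with encoder features. The read itself is one update of a modern Hopfield network [Ramsauer et al., 2021], whose retrieval guarantees concern fixed stored patterns. None of these memories is overwritten by its own reads. That feedback resembles the recursive training studied by Shumailov et al. [2024], where finite sampling is a main cause of collapse. In Theorem 3.3, by contrast, the leading-order lifetime stops depending on the number of slots once $N\ge D$.

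### 2.2 Collapse Times of Attention Dynamics

Repeated averaging contracts at a rate given by the ergodicity coefficient [Dobrushin, 1956; Hajnal, 1958]. For softmax weights, this guaranteed rate is exponentially small in the range of the logits. Dong et al. [2021] obtain rapid rank collapse under a smallness condition. At low temperature, Geshkovski et al. [2024] prove that separated clusters of self-attention tokens persist for exponentially long times. Alcalde et al. [2025] exploit a shrinking convex hull and prove exponential metastability for a Markov chain version of attention.

With random weights, Koubbi et al. [2026] derive equations for collapse in scaling limits. Fedorov et al. [2026] observe numerically that random value matrices remove metastability.

The dynamics in these works differ from the queue studied here. We know of no earlier analysis of this queue, and of no earlier bound that yields a subexponential lifetime for it.

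## 3 Methods

### 3.1 The Memory Queue

The queue has $N=LB$ slots, arranged in $L$ batches of size $B$. ACSleuth uses $B=256$ and $L=2$. We absorb the temperature into the slots $x_1,\dots,x_N\in\mathbb R^p$. The read of a query $z$ from the queue $Q_t$ is

$$m_t(z)=\sum_j a_j(z)x_j,\qquad a_j(z)=\frac{e^{\langle z,x_j\rangle}}{\sum_i e^{\langle z,x_i\rangle}}.$$

Batch $t+1$ consists of the reads $m_t(z)$ of $B$ queries, and it replaces the oldest batch. Thus $Q_t$ consists of batches $t-L+1,\dots,t$.

The convex hulls $K_t$ of the queues are nested. Let $D_t$ be the diameter of $K_t$, and define the **lifetime**

$$T_\varepsilon=\min\{t:D_t\le\varepsilon\}.$$

From time $T_\varepsilon$ on, a $\Lambda$-Lipschitz decoder maps all inputs to reconstructions within $\Lambda\varepsilon$ of one another. Up to this error, the reconstruction deviations are then the raw data minus a constant vector.

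**Assumption 3.1.** *All queries are independent, with the standard Gaussian law $\gamma$ on $\mathbb R^p$.*

Queries with law $N(0,\Sigma)$, $\Sigma\succ0$, reduce to this case by setting $x_j=\Sigma^{1/2}q_j/\tau$, where $q_j$ are the original slots.

A **two-prototype memory** of diameter $D$ has $B$ even, and each initial batch is split equally between the same two points at distance $D$.

### 3.2 Erosion by Near Ties

The following informal calculation explains the rate. Take two prototypes on a line, and call the distance of a slot from the upper one its *depth*. A query near zero nearly ties the prototypes, so its read lies between them. For $1\ll y\ll D$, such reads have density of order $1/(Dy)$ at depth $y$.

Once stored, a slot at depth $y$ lowers the read of a query $z>0$ by about $2ye^{-zy}/N$. The integral of this quantity over $z$ does not depend on $y$. Hence all dyadic depths between $1$ and $\min(N,D)$ contribute equally. The prototype recedes at a speed of order $\log\min(N,D)/D$.

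For a general memory there are no prototypes to follow. We instead show that near ties reduce the Gaussian mean width of $K_t$.

### 3.3 Theoretical Analysis

We begin with arbitrary bounded queries, such as bounded outputs of an encoder that is still being trained. The upper bound is the classical ergodicity-coefficient argument (proof in Appendix A.1).

**Theorem 3.1.** *Let $D_0=D>\varepsilon>0$. If all queries have norm at most $1$, then*

$$T_\varepsilon\le L\lceil Le^{D}\log(D/\varepsilon)\rceil .$$

*For a two-prototype memory with $D\ge4$, some sequence of unit queries gives $T_1\ge e^{D-2}/D$.*

Gaussian queries remove the exponential, whatever the initial state (proof in Appendix A.2).

**Theorem 3.2.** *For every $L$ there is a constant $C$ with the following property. Under Assumption 3.1, for all $p,B\ge1$, $D\ge2$, $0<\varepsilon\le1$, and every initial queue of diameter at most $D$,*

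$$\mathbb E\,T_\varepsilon\le CD^2\log^{C}(2ND)+C\log(1/\varepsilon).$$

The last theorem shows that the exponent $2$ is optimal in every dimension (proof in Appendix A.3).

**Theorem 3.3.** *Fix $L\ge1$, $\alpha>0$ and $0<\varepsilon\le1$. Let $D\to\infty$ with $N=D^{\alpha+o(1)}$. Under Assumption 3.1, a two-prototype memory of diameter $D$ satisfies*

$$\mathbb E\,T_\varepsilon=(1+o(1))\,\frac{\pi(L+1)}{16}\,\frac{D^2}{\log\min(N,D)}.$$

For ACSleuth's ratio $L=2$, the constant is $3\pi/16$. At fixed $L$, enlarging the memory can shorten its life: asymptotically, $N=\sqrt D$ slots last twice as long as $N=D$ slots.

## 4 Conclusion

A queue that stores its own attention reads collapses under every bounded sequence of queries. Under Gaussian queries, lowering the temperature extends its life only quadratically, up to logarithms, and for two prototypes we have determined the lifetime asymptotically.

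The results concern the update rule as published, and we ran no experiments. Assumption 3.1 idealizes a trained encoder. The exponent $C$ in Theorem 3.2 is not optimized, so that bound is not a numerical prediction for $512$ slots. Lower bounds for general initial states, and non-Gaussian query laws, remain open.

# Supplementary Material

## A Theorem Proofs

### A.1 Proof of Theorem 3.1

Suppose that all attention weights used in batches $t+1,\dots,t+L$ are at least $q/N$. Each of these batches reads a queue containing batch $t$. If $\bar x$ is the mean of batch $t$, every slot of $Q_{t+L}$ therefore has the form $(q/L)\bar x+(1-q/L)y$ with $y\in K_t$. Hence

$$D_{t+L}\le(1-q/L)D_t.\tag{1}$$

Queries of norm at most $1$ allow $q=e^{-D}$, which gives the upper bound.

For the lower bound, place the prototypes at $\pm D/2$ and split each batch of queries equally between $\pm1$. The queue stays symmetric. If $b_t$ is the smallest absolute value of a slot, then

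$$m_t(1)=\frac{\sum_j|x_j|\sinh|x_j|}{\sum_j\cosh|x_j|}\ge b_t\tanh b_t\ge b_t-2b_te^{-2b_t}.$$

So $b_{t+1}\ge b_t-De^{2-D}$ while $b_t\ge D/2-1$. Thus $D_t\ge D-2>1$ for all $t\le e^{D-2}/D$. ∎

### A.2 Proof of Theorem 3.2

**Notation.** Constants $c,C>0$ depend only on $L$ and may change between occurrences. Put $\ell=\ell_0+\log(ND)$ and $r=\ell^{-4}$, where $\ell_0=\ell_0(L)$ is chosen sufficiently large at the end.

For a queue with hull $K$, define

$$h(u)=\max_j\langle u,x_j\rangle,\qquad \phi_u(x)=h(u)-\langle u,x\rangle,\qquad w=\int h\,d\gamma .$$

Let $v(u)$ be the maximizing point, which is unique for almost every $u$. A subscript $t$ refers to $Q_t$, and $\mathbb E_t$ denotes expectation given the process up to time $t$. The standard bounds on Gaussian maxima give

$$D_t/3\le w_t\le D_t\sqrt{2\log N}\le D\ell .$$

A vector $z$ is **tame** for a queue if $|\langle z,x_i-x_j\rangle|\le\ell|x_i-x_j|$ for all $i,j$. Tame vectors form a convex set whose complement has measure at most $N^2e^{-\ell^2/2}$. Even after a union bound over $CN$ events, this is below $e^{-\ell^2/3}$. We call such terms *negligible*, since they are much smaller than $\ell^{-C}/D$. Under a tame query, slots within $6r$ of each other have weights within a factor $2$.

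For a slot $v$, put

$$\mathcal N_b(v)=\{z\text{ tame}:h(z)-\langle z,v\rangle\le b\},\qquad S(v)=\Big\{z\text{ tame}:\sum_ja_j(z)|x_j-v|\le3r\Big\}.$$

For slots $v,v'$ we have

$$
\begin{aligned}
&S(v)\subset\mathcal N_\ell(v),\\
&\mathcal N_b(v)\subset\mathcal N_{b+\ell}(v')&&\text{if }|v-v'|\le1,\\
&S(v)\cap S(v')=\emptyset&&\text{if }|v-v'|>6r.
\end{aligned}\tag{2}
$$

For the first line, a query in $S(v)$ puts at least half its weight within $6r$ of $v$, so $e^{h(z)}\le4Ne^{\langle z,v\rangle}$. The other two follow from tameness and the triangle inequality.

Call $v$ **sharp** if $\gamma(S(v))>\frac34\gamma(\mathcal N_{\ell^2}(v))$. Let $\theta_t$ be the measure of the directions $u$ for which $v_t(u)$ is sharp in $Q_t$.

A direction $u$ has **margin** $\delta$ if

$$|x-v(u)|\le r\max\{1,\phi_u(x)/\delta\}\quad\text{for all }x\in K.$$

Apply Lemma A.1 to the set of all tame vectors, with $R=D$ and $\eta=\nu/(4\ell)$. For $\ell^{-C}\le\nu\le1$, it shows that all directions outside a set of measure $\nu$ are tame and have margin

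$$\delta(\nu)=\frac{\nu r^2}{16\ell D}.\tag{3}$$

All margins used below lie in $[\ell^{-C}/D,1]$, and $\phi_u\le\ell D$ on $K$ for tame $u$. So the size condition in Lemma A.2 always holds. Finally, set

$$\kappa=\ell^{-3},\qquad\chi=(\kappa/8)^L,\qquad\nu=\chi/(80L).$$

**Step 1: Erosion in directions that are not sharp.** Let $u$ be tame with margin $\delta=\delta(1/10)$ for $Q_t$, and put $d_0=\kappa\delta/72$. We claim that, with conditional probability at least $0.9\chi$, one of the following occurs:

- (a) $h_t(u)-h_{t+2L}(u)\ge d_0$.
- (b) For some $s\in[t,t+L-1]$, the slot $v_s(u)$ is sharp in $Q_s$ and lies within $r$ of $v_t(u)$.

Keep the function $\phi=h_t(u)-\langle u,\cdot\rangle$ fixed. Let $S_s$ be the set of queries that are tame for $Q_s$ and satisfy $\phi(m_s(z))\le\delta$. Call such a query, and its read, *low* if $\phi(m_s(z))<\delta/9$, and *ballast* otherwise.

If $\phi(v_s(u))>\delta$, then $S_s$ is empty. Otherwise the margin gives $|v_s(u)-v_t(u)|\le r$. For $z\in S_s$ it also gives

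$$\sum_ja_j(z)|x_j-v_s(u)|\le r+r\big(1+\phi(m_s(z))/\delta\big)\le3r,$$

so $S_s\subset S(v_s(u))$. If $v_s(u)$ is not sharp, Lemma A.2 applies with $b=\ell^2$ and $\xi=1/3$. It shows that ballast makes up a fraction at least $c/\ell^2\ge\kappa$ of $S_s$.

Call batch $s+1$ *balanced* if its number of low queries is at most $2/\kappa$ times its number of ballast queries. For $X\sim\operatorname{Bin}(y,\kappa)$ with $y\ge1$, the Paley–Zygmund inequality gives $\mathbb P(X\ge y\kappa/2)\ge\kappa/8$. Condition on the number of queries in $S_s$. It follows that, given the past, either (b) holds at time $s$ or batch $s+1$ is balanced with probability at least $\kappa/8$. Hence, with probability at least $\chi$, either (b) occurs or batches $t+1,\dots,t+L$ are all balanced.

In the latter case, suppose that all queries of batches $t+1,\dots,t+2L$ are tame, which fails with negligible probability. Apply Lemma A.3 successively to $Q_{t+L},\dots,Q_{t+2L-1}$, with $U$ the ball of radius $r$ about $v_t(u)$. By induction, every slot with $\phi<d_0$ is a low read in a surviving balanced batch. So $n\le2k/\kappa$ in that lemma, and no new slot has $\phi<d_0$. This gives (a) and proves the claim.

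Integrating over $u$ yields

$$\frac{\mathbb E_t[w_t-w_{t+2L}]}{d_0}+\sum_{s=t}^{t+L-1}\mathbb E_t\theta_s\ge\frac\chi2 .\tag{4}$$

**Step 2: Sharp directions in a large memory.** Suppose that $D_t\ge100\ell$ and $\theta_t\ge10\nu$. We show that

$$\mathbb E_t[w_t-w_{t+L+1}]\ge\ell^{-C}/D.\tag{5}$$

Ballast may now be rare, but the margin will be correspondingly large.

Two sharp slots $v,v'$ cannot be at a distance in $(6r,1]$. Indeed, suppose $\gamma(S(v'))\ge\gamma(S(v))$. By (2), these are disjoint subsets of $\mathcal N_{2\ell}(v)$, which contradicts the sharpness of $v$.

Choose a maximal set $V$ of sharp slots with pairwise distances greater than $1$. Every sharp slot is then within $6r$ of $V$. For $v\in V$, define:

- $\mu_v=\gamma(\mathcal N_{2\ell}(v))$;
- $n_v$, the number of slots within $7r$ of $v$;
- $H_v$, the set of tame $u$ for which $v(u)$ is sharp and within $6r$ of $v$.

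Sharpness, (2) and the separation of $V$ give

$$\sum_v\mu_v\le\tfrac43,\qquad\sum_vn_v\le N,\qquad H_v\subset\mathcal N_{2\ell}(v).$$

Some slot is at distance at least $50\ell$ from $v$, so $0<\mu_v\le0.6$. The function $h(z)-\langle z,v\rangle$ is nonnegative with mean $w_t$, so Markov's inequality gives $\gamma(\mathcal N_{10D\ell}(v))\ge0.8$. By continuity there is $b_v\in(0,10D\ell]$ with

$$\gamma(\mathcal N_{2\ell+b_v}(v))=(1+\nu)\mu_v .$$

Apply Lemma A.1 with $E=\mathcal N_{2\ell}(v)$, $R=6r$ and $\eta=\nu b_v/(20D\ell^2)$. The resulting set $E'$ has measure at least $(1-\nu)\mu_v$. Since $\eta D\le b_v$, its tame members lie in $\mathcal N_{2\ell+b_v}(v)$. Thus $\gamma(H_v\setminus E')\le2\nu\mu_v$, up to a negligible term.

Discard the sets $H_v\setminus E'$, the directions without margin $\delta(\nu)$, and the sets $H_v$ with $\mu_v<\nu n_v/N$. The total measure discarded, including non-tame directions, is less than $5\nu$. So directions of total measure at least $5\nu$ remain. Each remaining $u\in H_v$ has margin

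$$\delta=\max\{\eta r/24,\ \delta(\nu)\}\ge\ell^{-C}(b_v+3\ell)/D.\tag{6}$$

Fix such a $u$, and write $v'=v(u)$ and $S=S(v')$. By the margin, $S$ contains every tame $z$ with $\phi_u(m_t(z))\le\delta$. By (2) and the sharpness of $v'$,

$$\tfrac34\mu_v\le\gamma(S)\le\mu_v,\qquad\gamma(\mathcal N_{3\ell+b_v}(v'))\ge(1+\nu)\gamma(S).$$

Lemma A.2 shows that the queries with $\phi_u(m_t(z))\ge\delta/9$ make up at least the following fraction of $S$:

$$\kappa_v=c\nu/(b_v+3\ell).\tag{7}$$

Let $Y$ be the number of queries of batch $t+1$ in $S$, and let $k$ be the number of these whose read has $\phi_u\ge\delta/9$. Their reads lie in the ball $U$ of radius $3r$ about $v'$. Put

$$d=\frac{\delta k}{36(n_v+Y)}.$$

Suppose that all queries in the next $L+1$ batches are tame. Then $Q_{t+1}$ has at most $n_v+Y$ slots with $\phi_u<d$. Batch $t+1$ stays in the queue for $L$ updates. By Lemma A.3 and induction, these updates create no further such slot. Therefore $h_t(u)-h_{t+L+1}(u)\ge d$.

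For $Y'\sim\operatorname{Bin}(B-1,\gamma(S))$, Jensen's inequality and $B\gamma(S)\ge3\nu n_v/(4L)$ give

$$\mathbb E_t\frac{Y}{n_v+Y}=B\gamma(S)\,\mathbb E\frac1{n_v+1+Y'}\ge\frac{B\gamma(S)}{n_v+1+B\gamma(S)}\ge c\nu .$$

Thus $\mathbb E_td\ge c\nu\delta\kappa_v$. The factors $b_v+3\ell$ in (6) and (7) cancel, so $\mathbb E_td\ge\ell^{-C}/D$. Since $d\le1$, non-tame queries cost a negligible amount. Integrating over the remaining directions proves (5).

**Step 3: A sharp slot in a small memory.** Define the nonincreasing process $W_t=w_t\mathbf 1\{D_t>1/\ell\}$. Suppose that $1/\ell<D_t<100\ell$ and that $Q_t$ has a sharp slot $v$. We show that

$$\mathbb E_t[W_t-W_{t+2L+1}]\ge\ell^{-C}/D.\tag{8}$$

From time $t$ on, $w\le C\ell^{3/2}$. Markov's inequality then gives $\gamma(\mathcal N_{\ell^2}(v'))\ge0.95$ for every slot $v'$, so every sharp slot has $\gamma(S(v'))\ge0.7$. In particular, with probability at least $0.4$, at least half of batch $t+1$ lies within $3r$ of $v$. Condition on such a batch, and let $y$ be one of these slots.

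For $t+1\le s\le t+L$, no slot $v'$ of $Q_s$ with $|v'-v|\ge\ell^{-3}$ is sharp. To see this, suppose that $z\in S(v')$ and $\langle z,y-v'\rangle\ge0$. The weight of $v'$, and hence that of $y$, is at least $1/(4N)$. The slots within $3r$ of $v$ then carry weight at least $1/(16L)$. Consequently

$$\sum_ja_j(z)|x_j-v'|\ge\frac{\ell^{-3}-3r}{16L}>3r,$$

a contradiction. So $S(v')$ lies in a half-space through the origin, and $\gamma(S(v'))\le1/2$.

If $D_{t+1}\le1/\ell$, then $W$ has dropped by at least $1/(3\ell)$. Otherwise, consider a tame $u$ for which both $v_{t+1}(u)$ and $v_{t+1}(-u)$ lie within $2\ell^{-3}$ of $v$. A diametral pair $x,x'$ of $Q_{t+1}$ then satisfies $|\langle u,x-x'\rangle|\le4\ell^{-2}$, which has probability at most $4/\ell$. By symmetry, the directions with $|v_{t+1}(u)-v|>2\ell^{-3}$ have measure at least $0.4$.

Among these, a set of measure at least $0.3$ is tame with margin $\delta(1/10)$. For such directions, alternative (b) of Step 1, started at time $t+1$, is impossible. Alternative (a) gives (8).

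**Step 4: Summation.** Suppose $D_t>1/\ell$. By (4), either $\mathbb E_t[w_t-w_{t+2L}]\ge\chi d_0/4$, or $\mathbb E_t\theta_s\ge20\nu$ for some $s\in[t,t+L-1]$.

In the second case, $\theta_s\ge10\nu$ with probability at least $10\nu$. On this event, either $D_s\le1/\ell$ and $W_t-W_s\ge1/(3\ell)$, or one of (5) and (8) applies at time $s$. In all cases,

$$\mathbb E_t[W_t-W_{t+3L}]\ge\ell^{-C}/D.$$

Summing over multiples of $3L$ and using $W_0\le D\ell$ gives $\mathbb E\,T_{1/\ell}\le D^2\ell^{C}$.

Once $D_t\le1/\ell$, a block of $L$ tame batches satisfies (1) with $q=1/e$. Each block is tame with conditional probability at least $1/2$. So a further $C(1+\log(1/\varepsilon))$ expected updates suffice. ∎

### A.3 Proof of Theorem 3.3

All slots stay on the line through the prototypes, so we may take $p=1$. The law of the process is invariant under reflection. Write $h_t=\max Q_t$ and $g_t(z)=h_t-m_t(z)$. Let $\varphi$ be the standard normal density, and let $\rho=\varphi(0)$. Put

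$$\lambda=\log D,\quad n=\min(N,D),\quad D_*=D/\lambda^{A},\quad\zeta=\lambda^{A+2}/n,\quad\Gamma=\lambda^{0.6},\quad\eta=\lambda^{-0.7}.$$

The constant $A>0$ is chosen so that Theorem 3.2 bounds the expected lifetime from diameter $D_*$ by $D^2/\lambda^2$. Note that $\log n\asymp\lambda$, and that $\zeta$ is smaller than a fixed negative power of $D$.

Call a batch **regular** if:

- all its queries satisfy $|z|\le\Gamma$;
- for every $y\ge\zeta$, at most $2By$ of them satisfy $|z|\le y$;
- the number of positive queries is within $B^{2/3}$ of $B/2$.

Gaussian tail bounds and Chernoff bounds, the latter applied on the grid $y=2^j\zeta$, show that a batch is irregular with probability $D^{-\omega(1)}$.

Let $\sigma$ be the first $t\ge1$ at which $D_t<D_*$ or batch $t$ is irregular. Theorem 3.2 gives $\mathbb E\sigma\le D^3$, so batch $\sigma$ is irregular with probability $D^{-\omega(1)}$. Applying that theorem again at time $\sigma$ gives

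$$\mathbb E\,T_\varepsilon=\mathbb E\sigma+O(D^2/\lambda^2).\tag{9}$$

All estimates below are uniform over $t<\sigma$. For such $t$ we have $\zeta D_t\ge\lambda^2$.

**Step 1: The two clusters stay tight.** Regard the initial batches as reads of queries $\pm1$. For $s<0$, let $m_s(z)$ be the upper prototype when $z>0$ and the lower one when $z<0$. Put $\mu_s=m_s(1)$, and let $\Omega_t$ be the range of $\mu_{t-L},\dots,\mu_{t-1}$. We prove by induction, together with the reflected statements, that

$$m_t'(z)\le\zeta(6z^{-2}+900)\quad(\zeta\le z\le\Gamma),\qquad\Omega_{t+1}\le\sqrt\zeta.\tag{10}$$

Initially $\Omega_0=0$, and the derivative bound is trivial at negative times. Assume (10) at times before $t$. Integration gives, for $s<t$,

$$|m_s(z)-\mu_s|\le6\zeta/z+\zeta\lambda\qquad(\zeta\le z\le\Gamma).\tag{11}$$

Hence $\bar h=\max_{t-L\le s<t}\mu_s+2\zeta\lambda$ is at least $h_t$. For a slot $x$ of $Q_t$ created by a query $z'$, write $y=\bar h-x\ge0$. If $z'\ge\zeta$, then $y\le6\zeta/z'+2\sqrt\zeta$. If $z'\le-\zeta$, the reflected bound gives $|y-D_t|\le7$.

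Fix $z\in[\zeta,\Gamma]$. Each batch has $(1/2+o(1))B$ slots with $z'\ge\sqrt\zeta$, and these have $e^{-zy}=1-o(1)$. Since $m_t'(z)$ is the variance of the slots under the attention weights,

$$m_t'(z)\le\frac3N\sum y^2e^{-zy}.$$

Regularity gives $\sum_{z'\ge\zeta}(z')^{-2}\le4N/\zeta$, so the slots with $z'\ge\zeta$ contribute at most $296N\zeta$ to the sum. Those with $|z'|<\zeta$ contribute at most $2N\zeta/z^2$. The remaining slots contribute at most $N\zeta$, because $\zeta D_t\ge\lambda^2$. This proves the first part of (10).

Next take $z=1$. Each batch has total unnormalized weight $\sum e^{-y}=(1/2+o(1))B$. In the batch created by $m_s$, regularity and (11) give $\sum|x-\mu_s|e^{-y}=O(B\zeta\lambda)$. Therefore

$$\mu_t=\sum_{s=t-L}^{t-1}q_s\mu_s+O(\zeta\lambda),\qquad q_s\ge\frac1{2L},\quad\sum_sq_s=1.$$

Any $L$ consecutive values all give weight at least $1/(2L)$ to the value preceding them. So, as long as the induction holds,

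$$\Omega_{s+1}\le\Omega_s+O(\zeta\lambda),\qquad\Omega_{s+L}\le\Big(1-\frac1{2L}\Big)\Omega_s+O(\zeta\lambda).$$

Thus $\Omega_{t+1}=O(\zeta\lambda)\le\sqrt\zeta$, which closes the induction. It also follows that

$$g_t(z)\le6\zeta/z+O(\zeta\lambda)\qquad(\zeta\le z\le\Gamma).\tag{12}$$

A regular batch contains a query above $0.1$ and one below $-0.1$. By (12) and its reflection, a regular update moves each endpoint of the queue by $O(\zeta\lambda)$. In particular, $\mathbb E\sigma/D\to\infty$.

**Step 2: A formula for the read.** For a slot $x$ read from $Q_s$, call $h_s-x$ its *birth depth* and $x-\min Q_s$ its *birth height*. For initial slots, use $Q_0$. A slot is **top** if its birth depth is at most $\eta$, **bottom** if its birth height is at most $\lambda$, and a **bridge** otherwise.

By (12) and its reflection, queries $z\ge7\zeta/\eta$ create top slots, and queries $z\le-\zeta$ create bottom slots. So each regular batch has $(1/2+o(1))B$ top slots, $(1/2+o(1))B$ bottom slots, and $O(B\zeta/\eta)$ bridges.

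Let $d_t$ be the mean of $h_t-x$ over the top slots of $Q_t$. By (12) and regularity, $d_t=O(\zeta\lambda)$. With $y_j$ denoting birth depths, put

$$\beta_t(z)=\frac1N\sum_{\text{bridges }j}y_je^{-zy_j}.$$

Consider the unnormalized weights $e^{-z(h_t-x)}$ for $0\le z\le\Gamma$. Top slots have weight $1-o(1)$, since $\eta\Gamma\to0$. Bottom slots have weight $(1+o(1))e^{-zD_t}$ when $z\le\lambda^{-2}$, and weight $D^{-\omega(1)}$ otherwise. Current depths differ from birth depths by $O(\zeta\lambda)$. Consequently, uniformly on $[0,\Gamma]$,

$$g_t(z)=(1+o(1))\,\frac{d_t+2\beta_t(z)+D_te^{-zD_t}}{1+e^{-zD_t}}\pm D^{-\omega(1)}.\tag{13}$$

The function $g_t$ is strictly decreasing. For $\eta\le y\le D_t/3$, let $z_t(y)\in(0,7\zeta/\eta]$ be the solution of $g_t(z)=y$.

Set $Y=1/(\zeta\lambda^2)$, and let $\beta_t^{\rm far}$ be the part of $\beta_t$ coming from birth depths above $Y$. The other bridges contribute $O(Y\zeta/\eta)=o(\eta)$. Formula (13) gives

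$$D_tz_t(y)\ge\log(D_t/y)-1.\tag{14}$$

It also shows that $\beta_t^{\rm far}(z)\ge y/5$ whenever $(\log(D_t/y)+1)/D_t\le z\le z_t(y)$. Hence

$$\big|D_tz_t(y)-\log(D_t/y)\big|\le1+D_t\operatorname{Leb}\Big\{z\ge\frac{\log(D_t/y)}{D_t}:\ \beta_t^{\rm far}(z)\ge\frac y5\Big\}.\tag{15}$$

**Step 3: Counting bridges.** For a process $X_t$, define

$$\langle X\rangle=\frac1{\mathbb E\sigma}\,\mathbb E\sum_{t<\sigma}D_tX_t .$$

If $X$ is bounded, shifting its time index by at most $L+1$ changes the sum by $O(D)$, because $D_t$ is monotone. Such a shift therefore changes $\langle X\rangle$ by $o(1)$.

Let $f_t(I)$ be the fraction of slots of $Q_t$ that are bridges with birth depth in $I$. A query to $Q_s$ produces a birth depth in $(y,y']$ exactly when it lies in $[z_s(y'),z_s(y))$. Each slot stays for $L$ updates, so

$$\langle f((y,y'])\rangle=(\rho+o(1))\langle z(y)-z(y')\rangle+o(1).\tag{16}$$

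Here the endpoints $\eta\le y<y'\le D_s/3$ may depend on the queue $Q_s$ at birth.

Write $f^\circ=f((\lambda,\infty))$. These are the slots whose birth depth and birth height both exceed $\lambda$. Since $\int_0^\infty\beta_t^{\rm far}\le f_t^\circ$, the Lebesgue measure in (15) is at most $5f_t^\circ/y$. Reflection symmetry and (15) give

$$\langle f^\circ\rangle\le2\rho\langle z(\lambda)\rangle+o(1)\le\lambda+2+\frac5\lambda\langle f^\circ\rangle .$$

Thus $\langle f^\circ\rangle=O(\lambda)$, and the error in (15) averages to $O(1)$ for all $y\ge\lambda$. By (16),

$$\langle f((\lambda,Y])\rangle=(\rho+o(1))\log n.\tag{17}$$

We next show that the far bridges have little effect:

$$\Big\langle\int_{\lambda/(2D_t)}^\infty\min\{\beta_t^{\rm far}(z),1\}\,dz\Big\rangle=O(\log\lambda).\tag{18}$$

Split them into three groups by birth depth $y$, with $Q_s$ the queue at birth.

- If $Y<y\le\min(N\lambda^2,D_s/3)$, the endpoints of this range have ratio $\lambda^{O(1)}$. By (15) and (16), this group has $\langle f\rangle=O(\log\lambda)$. Each slot contributes at most $1/N$ to the integral.
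- If $y>D_s/3$, each slot contributes at most $e^{-\lambda/6}/N$.
- If $N\lambda^2<y\le D_s/3$, each slot contributes at most $e^{-10\lambda}/N$ on $z\ge10/(N\lambda)$. On smaller $z$, the truncated contribution of the whole group is at most $10/(N\lambda)$, and it vanishes when the group is empty. It is therefore at most $10f_t^\circ/\lambda$.

Together with $\langle f^\circ\rangle=O(\lambda)$, these bounds prove (18). Now apply (15) at $y=\eta$, using (18) and Markov's inequality. Then (16) gives

$$\langle f((\eta,\lambda])\rangle=O(\eta^{-1}\log\lambda)=o(\lambda).\tag{19}$$

Define

$$J_t=\int_{z_t(\eta)}^\Gamma\beta_t(z)\varphi(z)\,dz .$$

On this interval, $\beta_t\le1$ by (13), and $z\ge\lambda/(2D_t)$ by (14). By (18) and (19), birth depths outside $(\lambda,Y]$ contribute $o(\lambda)$ to $\langle J\rangle$. A bridge with birth depth $y\in(\lambda,Y]$ contributes $(\rho+o(1))/N$ to $J_t$, because $y\to\infty$ and $yz_t(\eta)\le7/(\eta\lambda^2)\to0$. By (17),

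$$\langle J\rangle=(\rho^2+o(1))\log n.\tag{20}$$

**Step 4: The speed of the endpoints.** Let $M_s$ be the mean position of the top slots in batch $s$. Put

$$e_t=h_t-M_{t+1},\qquad\Delta_t=h_t-h_{t+1},$$

and set both to zero if batch $t+1$ is irregular. Both are bounded. By (13) and (14),

$$\mathbb E_te_t=(2+o(1))\int_{z_t(\eta)}^\Gamma g_t\varphi\,dz\pm D^{-\omega(1)}=(1+o(1))(d_t+4J_t)+O(1/D_t).\tag{21}$$

All batches contain asymptotically equal numbers of top slots. So, for $L\le t<\sigma$,

$$d_t=\frac{1+o(1)}L\sum_{j=1}^L(h_t-M_{t-j+1})=\frac{1+o(1)}L\sum_{j=1}^L\big(e_{t-j}-\Delta_{t-j}-\dots-\Delta_{t-1}\big),$$

where every summand is nonnegative. Averaging this identity and combining it with (20) and (21) gives

$$\frac{L+1}2\langle\Delta\rangle=4\rho^2\log n+o(\lambda+\langle e\rangle).\tag{22}$$

It remains to bound $\langle e\rangle$. Suppose $t+L<\sigma$ and $t\le s<t+L$. Every slot of batch $s+1$ is at most $h_s-g_s(\Gamma)$. Batch $t$ belongs to $Q_s$, so keeping only the top slots in the numerator of $g_s(\Gamma)$ gives

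$$g_s(\Gamma)\ge(1-o(1))d_s\ge\frac{h_s-M_t}{2L}.$$

It follows that $h_t-h_{t+L}\ge(h_t-M_t)/(2L)$, and hence $e_{t-1}\le2L(h_{t-1}-h_{t+L})$. Thus $\langle e\rangle=O(\langle\Delta\rangle)+o(1)$. Since $\rho^2=1/(2\pi)$, equation (22) becomes

$$\langle\Delta\rangle=(1+o(1))\,\frac{4\log n}{\pi(L+1)} .$$

The lower endpoint has the same averaged speed by symmetry. At each regular update,

$$D_t^2-D_{t+1}^2=(2+o(1))D_t(D_t-D_{t+1}).$$

Also $D_\sigma=o(D)$, except with probability $D^{-\omega(1)}$. Summing over $t<\sigma$ and taking expectations gives

$$D^2=(4+o(1))\,\langle\Delta\rangle\,\mathbb E\sigma .$$

Together with (9), this proves the theorem. ∎

### A.4 Lemmas

These lemmas concern a single queue, with hull $K$ and read map $m$, in the notation of Appendix A.2. The first is a Gaussian version of the Aleksandrov–Bakelman–Pucci contact argument; compare the sliding paraboloids in Savin [2007].

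**Lemma A.1 (Most directions have a margin).** *Let $v$ be a slot, $R\ge r$ and $0<\eta\le1$. Let $E$ be a measurable set of tame vectors. There is a set $E'$, contained in the closed $\eta$-neighborhood of $E$, such that*

$$\gamma(E')\ge(1-2\eta\ell)\gamma(E),$$

*and almost every $u\in E'$ with $|v(u)-v|\le R$ has margin $\eta r^2/(4R)$.*

*Proof.* Let $\Theta(x)=\eta|x-v|^2/(4R)$ when $|x-v|\le2R$, and $\Theta(x)=\eta(|x-v|-R)$ otherwise. This function is convex and $C^1$, with $|\nabla\Theta|\le\eta$.

For $y\in E$, let $x_i$ be the first slot that maximizes the convex function $\langle y,x\rangle+\Theta(x)$ over $K$. Put $u=y+\nabla\Theta(x_i)$, and let $E'$ be the set of these $u$. For every $x\in K$,

$$\langle u,x_i-x\rangle\ge\Theta(x)-\Theta(x_i)-\langle\nabla\Theta(x_i),x-x_i\rangle\ge0.\tag{23}$$

Thus $x_i=v(u)$ whenever the maximizer is unique, and then $u$ determines $y$. So $y\mapsto u$ is a piecewise translation that is injective off a null set.

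Each translation vector is parallel to $x_i-v$ and has length at most $\eta$. By tameness, the Gaussian density at $u$ is at least $e^{-\eta\ell-\eta^2/2}\ge1-2\eta\ell$ times the density at $y$. This proves the measure bound.

If $|x_i-v|\le R$ and $|x-x_i|=r$, the middle expression in (23) equals $\eta r^2/(4R)$. For $|x-x_i|>r$, apply this to the point at distance $r$ from $x_i$ on the segment $[x_i,x]$. Since $\phi_u$ is affine and vanishes at $x_i$, the margin follows. ∎

We use the following case of Prékopa's theorem [1973]: if $\mathcal A\subset\mathbb R^p\times\mathbb R$ is convex, then $y\mapsto\gamma\{z:(z,y)\in\mathcal A\}$ is log-concave.

**Lemma A.2 (Near ties produce ballast).** *Let $\phi$ be affine, with $0\le\phi\le e^{4\ell}\delta$ on $K$. Suppose that the cap $\{x\in K:\phi(x)\le\delta\}$ has diameter at most $2r$ and contains a slot $v$. Let $S$ contain every tame $z$ with $\phi(m(z))\le\delta$. If $\gamma(\mathcal N_b(v))\ge(1+\xi)\gamma(S)$ for some $b\ge\ell$ and $0<\xi\le1$, then*

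$$\gamma\{z\text{ tame}:\phi(m(z))<\delta/9\}\le(1-c\xi/b)\,\gamma(S).$$

*Proof.* Let $n$ be the number of slots in the cap, and put

$$G(z)=\frac1n\sum_j\phi(x_j)e^{\langle z,x_j-v\rangle},\qquad Z(z)=\frac1n\sum_je^{\langle z,x_j-v\rangle}.$$

For tame $z$, the slots in the cap contribute between $1/2$ and $2$ to $Z$. The other slots contribute at most $G/\delta$. Since $\phi(m(z))=G/Z$,

$$\frac{G}{2+G/\delta}\le\phi(m(z))\le2G.\tag{24}$$

The function $e^{-y}G(z)$ is jointly convex. By Prékopa's theorem,

$$F(y)=\gamma\{z\text{ tame}:G(z)\le\delta e^y\}$$

is log-concave. By (24), $F(-\log2)\le\gamma(S)$, and the measure to be bounded is at most $F(-\log4)$.

On $\mathcal N_b(v)$ we have $G\le Ne^{4\ell+b}\delta\le e^{6b}\delta$, so $F(6b)\ge(1+\xi)\gamma(S)$. Log-concavity at the three points $-\log4<-\log2<6b$ now gives

$$F(-\log4)\le(1+\xi)^{-\log2/(6b+\log2)}\,\gamma(S)\le(1-c\xi/b)\,\gamma(S).\qquad∎$$

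**Lemma A.3 (Ballast moves every tame read).** *Let $\phi\ge0$ be affine on $K$, and let $0\le d\le\delta/18$. Suppose that at most $n$ slots have $\phi<d$, and that they all lie in a set $U$ of diameter at most $6r$. Suppose also that $U$ contains at least $k$ slots with $\phi\ge\delta/9$. If $36dn\le\delta k$, then $\phi(m(z))\ge d$ for every tame $z$.*

*Proof.* The weights of the slots in $U$ lie in an interval $[a,2a]$. Therefore

$$\phi(m(z))-d=\sum_ja_j(z)\big(\phi(x_j)-d\big)\ge\frac{ak\delta}{18}-2adn\ge0.\qquad∎$$
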